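# An Elementary Proof and a Correction of the Error Bound for Tubal Nuclear Norm Penalisation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Assoweh, Chrétien and Tamadazte stated an oracle inequality for tensor regression penalised by the sum of the Euclidean norms of the singular tubes. It concerns a global minimiser over a convex set, assumes a lower isometry condition with constant $\rho$ and a penalty level $\lambda$ at least twice the spectral norm $\Delta$ of the stochastic error, and has remainder $((1+\sqrt2)/2)^2\rho^2\lambda^2\operatorname{rank}(A)$. We give a short argument, without subdifferentials, under the same hypotheses. If the rank is the sum of the multirank, it proves the inequality with the smaller constant $5/4$. If the rank is the tubal rank, as the original proof suggests, we show by a $2\times2\times2$ example that the stated constant is false. For the tubal rank our argument gives the constant $4$ in general, and the stated constant when $\lambda\ge10\Delta$ or when the penalty is convex on the constraint set.

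**Keywords:** tensor completion; tubal SVD; oracle inequality; nonconvex penalisation

## 1. Introduction

### 1.1. Motivations and Contributions

Reconstructing a volume from few measurements, as in Optical Coherence Tomography, can be modelled as estimating a third-order tensor $A_0$ of low rank. Assoweh, Chrétien and Tamadazte [1] proposed a penalised least squares estimator $\hat A^\lambda$ for this purpose. Their main result, Theorem 5 of Reference [1], states that under the hypotheses recalled in Section 3,

$$
\|\hat A^\lambda-A_0\|_{L_2(\Pi)}^2\le\inf_{A\in\mathbb A}\Big\{\|A-A_0\|_{L_2(\Pi)}^2+c_0\,\rho^2\lambda^2\operatorname{rank}(A)\Big\},\qquad c_0=\Big(\frac{1+\sqrt2}{2}\Big)^2=1.4571\ldots \tag{1}
$$

Their proof passes through a tubal von Neumann inequality and its equality case, a conjugacy theorem for spectral functions, a formula for the subdifferential of the penalty, and the choice of an extremal subgradient. We need none of these steps. We compare the estimator with points on the segment joining it to $A$, and bound the penalty at those points by classical singular value inequalities.

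Two features of (1) need care. First, the proof in Reference [1] treats the penalty as convex, and in general it is not. Second, rank is introduced there through a vector, the multirank. One may take either its sum $R(A)$ or its length $r(A)$, the tubal rank. The proof in Reference [1] points to the second reading.

Under the hypotheses of that theorem, our contributions are the following.

- With $\operatorname{rank}=R$, we prove (1) in full, with $5/4$ in place of $c_0$.
- With $\operatorname{rank}=r$, we prove (1) with $5/4$ in place of $c_0$ whenever the penalty is convex on $\mathbb A$.
- With $\operatorname{rank}=r$ and no further assumption, we prove (1) with $4$ in place of $c_0$. The constant $c_0$ is valid if the condition $\lambda\ge2\Delta$ is strengthened to $\lambda\ge10\Delta$.
- With $\operatorname{rank}=r$ and no further assumption, we show that (1) fails for every constant below $3/2$.

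Thus, for the tubal rank, we do not obtain the published constant in full generality, and no proof can.

### 1.2. Background on Low-Rank Estimation

#### 1.2.1. Matrix Estimation

The form of the estimator, the constant $c_0$, and the idea of splitting the error along the support of $A$ come from Koltchinskii, Lounici and Tsybakov [2]. The convexity argument that gives leading constant one is isolated in Proposition 3.2 of Bellec, Lecué and Tsybakov [3]. Our inequality (8) is the standard difference-quotient form of that argument.

Oymak, Mohan, Fazel and Hassibi [4] showed that the inequalities of Mirsky and Weyl simplify proofs of low-rank recovery. They also treated nonconvex Schatten penalties, without noise, by separating the leading singular values from the rest. We borrow this separation. Zhang [5] recently applied Mirsky's inequality to global minimisers of a rank-restricted matrix Lasso. The additional ingredient here is Proposition 1, which controls the nonconvex tubal penalty along a whole segment.

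#### 1.2.2. Tensor Estimation

The t-SVD is due to Kilmer and Martin [6]. Both $r$ and $R$ appear as complexity measures in the work of Zhang, Ely, Aeron, Hao and Kilmer [7]. The penalty of Reference [1] also appears there, and their Conjecture 2.4.1 asserts that it is a norm. The example in Section 4.1 disproves this. We know of no argument for the tensor inequality (1) other than the one in Reference [1].

### 1.3. Plan of the Paper

Section 2 collects the facts about singular values that we use, and Section 3 describes the model. The error bound is proved in Section 4. Section 5 contains the counterexample, which is not needed for the proof.

## 2. Background on Tensors and Singular Values

### 2.1. Fourier Slices, Norms and Ranks

We identify $Z\in\mathbb R^{n_1\times n_2\times n_3}$ with the tuple of its normalised Fourier slices

$$
Z^{[k]}=\frac1{\sqrt{n_3}}\sum_{j=1}^{n_3}Z(:,:,j)\,e^{-2\pi\mathrm i(j-1)(k-1)/n_3},\qquad k=1,\dots,n_3.
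$$

By Parseval's identity, the entrywise inner product is $\langle E,Z\rangle=\operatorname{Re}\sum_k\operatorname{tr}(E^{[k]*}Z^{[k]})$. Auxiliary tensors may be arbitrary tuples of complex matrices, and products are taken slice by slice. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix are padded with zeros.

**Definition 1.** The Euclidean norm of the $i$th singular tube in the t-SVD of $Z$ is

$$
s_i(Z)=\Big(\sum_k\sigma_i(Z^{[k]})^2\Big)^{1/2}.
$$

The tubal nuclear norm and the spectral norm are

$$
N(Z)=\|Z\|_\circledast=\sum_is_i(Z),\qquad\|Z\|_{S_\infty}=s_1(Z).
$$

These are formulas (10)–(12) of Reference [1]. Note that $\|Z\|_F^2=\sum_is_i(Z)^2$.

**Definition 2.** The tubal rank and the total rank of $Z$ are

$$
r(Z)=\max_k\operatorname{rank}Z^{[k]},\qquad R(Z)=\sum_k\operatorname{rank}Z^{[k]}.
$$

They are the length and the sum of the multirank in Definition 15 of Reference [1]. They satisfy $r\le R\le n_3r$.

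### 2.2. Singular Value Inequalities

We use four classical facts. The first three concern complex matrices; see Chapter 3 of Reference [8], and Reference [9]. The fourth is in Reference [10].

- *Weyl.* If $T$ is a contraction, then $\sigma_i(TZ)\le\sigma_i(Z)$. If $\operatorname{rank}E\le m$, then $\sigma_{i+m}(Z+E)\le\sigma_i(Z)$.
- *Mirsky.* For $a=1,2$, we have $\sum_i|\sigma_i(Z+E)-\sigma_i(Z)|^a\le\sum_i\sigma_i(E)^a$.
- *Ky Fan.* For orthonormal $v_1,\dots,v_j$, we have $\sum_{i\le j}\|Zv_i\|^2\le\sum_{i\le j}\sigma_i(Z)^2$.
- *Hardy–Littlewood–Pólya.* If two nonincreasing vectors $\alpha,\beta\in[0,\infty)^d$ have the same sum, and $\sum_{i\le j}\beta_i\le\sum_{i\le j}\alpha_i$ for all $j$, then $\sum_i\sqrt{\alpha_i}\le\sum_i\sqrt{\beta_i}$.

**Lemma 1.** *Let $Z$ and $E$ be tensors of the same size.*

*(a) If $T$ is a tuple of contractions, then $s_i(TZ)\le s_i(Z)$. If $r(E)\le m$, then $s_{i+m}(Z+E)\le s_i(Z)$.*

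*(b) $\sum_i(s_i(Z+E)-s_i(Z))^2\le\|E\|_F^2$ and $N(Z+E)\le N(Z)+\sqrt{R(E)}\,\|E\|_F$.*

*(c) $\langle E,Z\rangle\le\|E\|_{S_\infty}N(Z)$ and $N(Z)\le\sqrt{r(Z)}\,\|Z\|_F$.*

*(d) For each $k$, let $(v_i^{[k]})_i$ be an orthonormal basis of $\mathbb C^{n_2}$, and write $\|Zv_i\|^2=\sum_k\|Z^{[k]}v_i^{[k]}\|^2$. Then $N(Z)\le\sum_i\|Zv_i\|$.*

**Proof.** (a) Apply Weyl's inequalities to each slice.

(b) Put $d_{ik}=|\sigma_i(Z^{[k]}+E^{[k]})-\sigma_i(Z^{[k]})|$. The triangle inequality gives

$$
|s_i(Z+E)-s_i(Z)|\le\Big(\sum_kd_{ik}^2\Big)^{1/2}\le\sum_kd_{ik}.
$$

By Mirsky's inequality, $\sum_{i,k}d_{ik}^2\le\|E\|_F^2$ and $\sum_{i,k}d_{ik}\le\sum_{i,k}\sigma_i(E^{[k]})\le\sqrt{R(E)}\,\|E\|_F$.

(c) Expanding each slice of $Z$ in its SVD gives $\langle E,Z\rangle\le\sum_i\sum_k\sigma_1(E^{[k]})\sigma_i(Z^{[k]})$. Cauchy–Schwarz in $k$ gives the first claim. The second is Cauchy–Schwarz in $i$.

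(d) Order the indices so that $\beta_i=\|Zv_i\|^2$ is nonincreasing, and put $\alpha_i=s_i(Z)^2$. Both vectors sum to $\|Z\|_F^2$. Ky Fan's inequality, summed over $k$, gives $\sum_{i\le j}\beta_i\le\sum_{i\le j}\alpha_i$. Now apply the fourth fact. ∎

## 3. Measurement Model and the Estimator

### 3.1. The Observation Model

We observe $X_i$ and $Y_i=\langle X_i,A_0\rangle+\xi_i$ for $i=1,\dots,n$. The $X_i$ are square-integrable random tensors, and $\mathbb E[\xi_iX_i]=0$. This centring is also used in Equation (34) of Reference [1]. There the frontal slices of the $X_i$ are independent, uniformly distributed matrix units $e_je_l^\top$, but our upper bounds allow any design. Set

$$
\|Z\|_\Pi^2=\|Z\|_{L_2(\Pi)}^2=\frac1n\sum_i\mathbb E\langle Z,X_i\rangle^2,\qquad M=\frac1n\sum_i\big(Y_iX_i-\mathbb E[Y_iX_i]\big),\qquad\Delta=\|M\|_{S_\infty}.
$$

### 3.2. The Estimator

Let $\mathbb A\subseteq\mathbb R^{n_1\times n_2\times n_3}$ be convex. The estimator $\hat A^\lambda$ is any global minimiser over $\mathbb A$ of

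$$
L_n(Z)=\|Z\|_\Pi^2-2\Big\langle\frac1n\sum_iY_iX_i,Z\Big\rangle+\lambda N(Z).
$$

Since $\mathbb E[Y_iX_i]=\mathbb E[\langle X_i,A_0\rangle X_i]$, we have

$$
L_n(Z)=\|Z-A_0\|_\Pi^2-2\langle M,Z\rangle+\lambda N(Z)-\|A_0\|_\Pi^2. \tag{2}
$$

The remaining hypotheses of Theorem 5 of Reference [1] are that, for some $\rho>0$,

$$
\|Z\|_\Pi^2\ge\rho^{-2}\|Z\|_F^2\quad\text{for all }Z\in\mathbb A-\mathbb A,\qquad\text{and}\qquad\lambda\ge2\Delta. \tag{3}
$$

## 4. Main Results

### 4.1. Preliminary Remarks

For $n_3=2$, any two real matrices of the same size are the Fourier slices of a real tensor. Take

$$
Z=(\operatorname{diag}(1,0),\operatorname{diag}(1,0)),\qquad Z'=(\operatorname{diag}(1,0),\operatorname{diag}(0,1)).
$$

Then $N(Z+Z')=\sqrt5+1>2\sqrt2=N(Z)+N(Z')$. Since $N$ is positively homogeneous, it is not convex. The subgradient steps (31) and (36) of Reference [1] are therefore not justified in general. The next proposition replaces them.

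### 4.2. The Penalty Along a Segment

Fix tensors $A$ and $B$, and write $H=B-A$, $r=r(A)$ and $R=R(A)$. Let $P^{[k]}$ be the orthogonal projector onto the column space of $A^{[k]}$. Put

$$
K=(I-P)H=(I-P)B,\qquad p=\|PH\|_F,\qquad q=\|K\|_F,\qquad\kappa=\sum_{i\le r}s_i(K).
$$

Then $H=PH+K$, and

$$
\|H\|_F^2=p^2+q^2,\qquad\kappa\le N(K),\qquad\kappa\le\sqrt r\,q. \tag{4}
$$

**Proposition 1.** *For $0<t\le1$, the quantity*

$$
\delta(t)=\frac{N(B-tH)-N(B)}{t}+N(K)
$$

*satisfies*

$$
\delta(t)\le\sqrt r\,p+\kappa/t, \tag{5}
$$

$$
\delta(t)\le\sqrt R\,(p+q). \tag{6}
$$

**Proof.** Let $C=B-tH$, and let $T=(1-t)I+tP$, a tuple of contractions. We have

$$
C=TB-tPH=(1-t)K+PC. \tag{7}
$$

*Proof of (5).* Apply Lemma 1(a,b) to the first expression in (7), and Lemma 1(a) to the second, where $r(PC)\le r$. This gives

$$
\sum_{i\le r}s_i(C)\le\sum_{i\le r}s_i(B)+t\sqrt r\,p,\qquad\sum_{i>r}s_i(C)\le(1-t)N(K).
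$$

Since $K=(I-P)B$, Lemma 1(a) also gives $N(K)\le\kappa+\sum_{i>r}s_i(B)$. The sum of these three inequalities is $N(C)+tN(K)\le N(B)+t\sqrt r\,p+\kappa$, which is (5).

*Proof of (6).* Let $u_i^{[k]}$ and $v_i^{[k]}$ be the left and right singular vectors of $B^{[k]}$. Put

$$
b_i=\|Bv_i\|=s_i(B),\qquad x_i=\|PBv_i\|,\qquad y_i=\|Kv_i\|.
$$

By (7), Lemma 1(b,d) and $R(PH)\le R$,

$$
N(C)\le\sum_i\big((1-t)b_i+tx_i\big)+t\sqrt R\,p,\qquad N(K)\le\sum_iy_i.
$$

Hence $\delta(t)\le\sqrt R\,p+\sum_i(x_i+y_i-b_i)$. As $x_i,y_i\le b_i$, we may discard the indices with $b_i=0$. For the others, $(b_i-x_i)(b_i-y_i)\ge0$ gives $x_i+y_i-b_i\le(x_i/b_i)\,y_i$. Now $\sum_iy_i^2=q^2$, and because $\sigma_i(B^{[k]})\le b_i$,

$$
\sum_i\frac{x_i^2}{b_i^2}\le\sum_k\sum_i\|P^{[k]}u_i^{[k]}\|^2\le\sum_k\operatorname{rank}P^{[k]}=R.
$$

Cauchy–Schwarz yields (6). ∎

### 4.3. Error Bound

**Theorem 1.** *Let $\mathbb A$ be convex, let $\hat A^\lambda$ be a global minimiser of $L_n$ over $\mathbb A$, and assume (3). For every $A\in\mathbb A$, the excess error*

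$$
\mathcal E=\|\hat A^\lambda-A_0\|_\Pi^2-\|A-A_0\|_\Pi^2
$$

*satisfies the following bounds.*

*(i) $\mathcal E\le\frac54\rho^2\lambda^2R(A)$.*

*(ii) $\mathcal E\le\frac54\rho^2\lambda^2r(A)$, provided that $N$ is convex on $\mathbb A$.*

*(iii) $\mathcal E\le\rho^2(\lambda+2\Delta)^2r(A)\le4\rho^2\lambda^2r(A)$.*

**Proof.** Use the notation of Section 4.2 with $B=\hat A^\lambda$. For $0<t\le1$, the point $B-tH$ lies in $\mathbb A$, and

$$
\|B-tH-A_0\|_\Pi^2=\|B-A_0\|_\Pi^2-t\mathcal E-t(1-t)\|H\|_\Pi^2.
$$

By (2), the inequality $L_n(B)\le L_n(B-tH)$ therefore reads

$$
\mathcal E+(1-t)\|H\|_\Pi^2\le2\langle M,H\rangle+\lambda\big(\delta(t)-N(K)\big). \tag{8}
$$

Lemma 1(c), applied separately to $PH$ and $K$, gives $\langle M,H\rangle\le\Delta(\sqrt r\,p+N(K))$. With (3) and (4), we obtain

$$
\mathcal E+(1-t)\,\frac{p^2+q^2}{\rho^2}\le2\Delta\sqrt r\,p-(\lambda-2\Delta)\kappa+\lambda\delta(t). \tag{9}
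$$

Each part now follows from $ax-x^2/b\le a^2b/4$, valid for $b>0$, applied to $x=p$ and $x=q$.

(i) By (6), the right side of (9) is at most $\lambda\sqrt R\,(2p+q)$. Letting $t\to0$ gives $\mathcal E\le(1+\frac14)\rho^2\lambda^2R$.

(ii) Convexity, (5) and (4) give $\delta(t)\le\delta(1)\le\sqrt r\,(p+q)$. Argue as in (i), with $r$ in place of $R$.

(iii) Take $t=1/2$. By (5) and (4),

$$
\mathcal E+\frac{p^2+q^2}{2\rho^2}\le(\lambda+2\Delta)(\sqrt r\,p+\kappa)\le(\lambda+2\Delta)\sqrt r\,(p+q).
$$

Hence $\mathcal E\le\rho^2(\lambda+2\Delta)^2r$. ∎

Taking the infimum over $A$ gives the oracle inequalities announced in Section 1.1. In particular, if $\lambda\ge10\Delta$, then $(\lambda+2\Delta)^2\le1.44\lambda^2\le c_0\lambda^2$, so (iii) gives (1) with the tubal rank and the published constant.

## 5. A Counterexample for the Tubal Rank

**Proposition 2.** *For every $c<3/2$, there is a $2\times2\times2$ instance of the sampling model of Reference [1], with $\mathbb A$ a linear subspace containing $A_0$, in which the following event has positive probability: (3) holds, the minimiser is unique, and*

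$$
\|\hat A^\lambda-A_0\|_\Pi^2>c\,\rho^2\lambda^2r(A_0).
$$

*In particular, (1) is false for the tubal rank.*

**Proof.** *The instance.* Let the two frontal slices of each $X_i$ be independent uniform matrix units. Let $\mathbb A$ consist of the tensors in which each frontal slice has entry sum zero. For $Z\in\mathbb A$, independence gives $\mathbb E[\langle X_i,Z\rangle X_i]=Z/4$. Thus $\|Z\|_\Pi^2=\|Z\|_F^2/4$ on $\mathbb A$, and we take $\rho=2$.

Put $f=(1,1)^\top/\sqrt2$, $g=(1,-1)^\top/\sqrt2$ and $D(a,b)=afg^\top+bgf^\top$. The matrix $D(a,b)$ has entry sum zero and singular values $|a|$ and $|b|$. Fix $s>1$ and $0<\varepsilon<1$, and let $y=\sqrt{s^2-1}$. Define two elements of $\mathbb A$ by their Fourier slices:

$$
A_0=\big(D(y,0),\,D(0,2-\varepsilon)\big),\qquad W=\big(D(y,0),\,D(1,1-\varepsilon)\big).
$$

Then $r(A_0)=1$.

Let $E_1,\dots,E_{16}$ be the possible values of $X_i$. Their differences span $\mathbb A$, so $W/4=\frac1{16}\sum_iw_iE_i$ for some real numbers $w_i$. Take $n=16$ and $\xi_i=\pm(w_i-\langle E_i,A_0\rangle)$, with fair signs independent of each other and of the design. With positive probability, $X_i=E_i$ and $Y_i=w_i$ for all $i$. On this event,

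$$
M=\tfrac14(W-A_0)=\tfrac14\big(0,\,D(1,-1)\big),\qquad\Delta=\tfrac14.
$$

Choose $\lambda=1/2$. Then (3) holds and $\rho^2\lambda^2r(A_0)=1$.

*The minimiser.* On $\mathbb A$, the function $4L_n(Z)$ equals $\|Z-W\|_F^2+2N(Z)$ up to a constant. We have $(s_1(W),s_2(W))=(s,1-\varepsilon)$, so Lemma 1(b) gives

$$
\|Z-W\|_F^2+2N(Z)\ge(s_1(Z)-s)^2+2s_1(Z)+(s_2(Z)-1+\varepsilon)^2+2s_2(Z).
$$

The right side is smallest exactly when $(s_1(Z),s_2(Z))=(s-1,0)$. The tensor

$$
B=(1-1/s)\big(D(y,0),\,D(1,0)\big)\in\mathbb A
$$

has these values and attains equality, so it is a minimiser.

Any minimiser $Z$ must therefore have slices of rank at most one, with $\|Z\|_F=s-1$ and $\langle W,Z\rangle=s(s-1)$. This forces equality throughout

$$
\langle W,Z\rangle\le y\|Z^{[1]}\|_F+\|Z^{[2]}\|_F\le s\|Z\|_F.
$$

Since the largest singular value of each slice of $W$ is simple, $Z=B$.

*The error.* We compute

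$$
\|B-A_0\|_\Pi^2=\frac14\Big(\frac{y^2}{s^2}+\Big(1-\frac1s\Big)^2+(2-\varepsilon)^2\Big)=\frac{2-2/s+(2-\varepsilon)^2}{4}.
$$

This tends to $3/2$ as $s\to\infty$ and $\varepsilon\to0$. For $s=100$ and $\varepsilon=1/100$ it equals $1.485025$, whereas (1) with $A=A_0$ would bound it by $c_0<1.458$. ∎

**Remark 1.** Lemma 1 of Reference [1] identifies $N$ with the norm dual to $\|\cdot\|_{S_\infty}$. Using that convex norm as the penalty does not repair (1) for the tubal rank.

To see this, sample single entries of $\mathbb A=\mathbb R^{d\times d\times2}$ uniformly, so that $\rho^2=2d^2$, and take $\rho^2\lambda=2$. By Moreau's decomposition, the modified estimator is $W-G$, where $W=A_0+\rho^2M$ and $G$ is the Euclidean projection of $W$ onto the unit ball of $\|\cdot\|_{S_\infty}$. Choose $A_0=(ye_1e_1^\top,0)$ and $\rho^2M=(0,I_d)$, so that $\lambda=2\Delta$. Comparison with $(e_1e_1^\top,0)$ gives $\|W-G\|_F^2\le(y-1)^2+d$. As $y\to\infty$, this forces $G^{[1]}_{11}\to1$, and hence $G^{[2]}\to0$. The squared Frobenius error is then at least $d-o(1)$, while $\rho^4\lambda^2r(A_0)=4$. No constant independent of the dimension is possible for this modified estimator.

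## 6. Conclusions and Perspectives

Under (3), a comparison along a segment proves the oracle inequality for global minimisers over a convex set, with constant $5/4$ for the total rank and $4$ for the tubal rank. The best universal constant for the tubal rank lies in $[3/2,4]$, and we have not determined it. We have not examined the explicit values of $\rho$ and $\lambda$ proposed in the appendix of Reference [1], which are not part of the theorem. Since the penalty is not convex, whether a given algorithm reaches a global minimiser is a separate question.
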